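# Cost Balancing for Risk-Averse Stochastic Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-item periodic-review inventory control with backlogging, a fixed lead time, non-speculative linear costs, and bounded demands that may be correlated and non-stationary in any way. The dual-balancing policy of Levi, Pál, Roundy and Shmoys has at most twice the optimal expected cost. It achieves this while being *forecast-based*: it sees each period's conditional demand distribution, but does not know how that distribution will be revised. We ask what becomes of the factor 2 when the manager is averse to risk in the total cost.

For every convex disutility, the answer is given by the value of an explicit St. Petersburg game. Whenever this value is finite, a deterministic weighted balancing policy attains it. With integer demands and orders, no deterministic forecast-based policy does better. In particular, the best ratio in this class for the $L^q$ norm of the total cost, $q\ge1$, is exactly $1/(1-2^{-1/q})$. Randomization and fractional orders improve these guarantees by at most a factor of 2 in cost.

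If the policy is given a target $\lambda$ that some policy meets for the conditional value-at-risk with tail probability $\alpha$, it achieves $(\log_2(1/\alpha)+4)\lambda$. A similar bound holds for the probability of overrunning a given budget. In both cases a logarithmic loss is unavoidable for forecast-based policies. For exponential disutility, these policies have no approximation ratio independent of the horizon. For lot-sizing with zero lead time and known current demand, we obtain the $L^q$ ratio $1/(1-(2/3)^{1/q})$.

## 1 Introduction

In this paper we look for inventory policies with provable guarantees on the tail of the total cost, when demands are correlated and forecasts change over time. Strong correlation is typical of product launches, short selling seasons and phase-outs. Such a horizon is lived through only once, so the manager may care about a costly outcome much more than its probability would suggest.

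For the expected cost, Levi, Pál, Roundy and Shmoys [14] gave a 2-approximation for the periodic-review problem, the *dual-balancing policy*. They also gave a 3-approximation for the lot-sizing problem, the *triple-balancing policy*. These policies use the conditional distributions of demand as they arrive, and need no model of what will be learned later. We call such policies *forecast-based*. The optimal policy to which they are compared does know that model.

The authors of [14] point out that their guarantee compares expectations and is not a statement about each realization. Between these two lie the criteria of a risk-averse manager: higher moments, expected disutility, conditional value-at-risk (CVaR), and the probability of exceeding a budget. What can a forecast-based policy guarantee for these?

Dual-balancing itself guarantees little. Take one period, with demand 1 with probability $\pi$ and 0 otherwise. Let the backlogging penalty be 1 and the holding cost be $\pi/(1-\pi)$. Dual-balancing orders $1/2$ and pays $1/2$ with probability $\pi$, whereas ordering one unit never costs more than $\pi/(1-\pi)$. Its ratio for the $L^q$ norm is therefore unbounded for every $q>1$. For CVaR with tail probability $\alpha$, the result of [14] implies the ratio $2/\alpha$, and the choice $\pi=\alpha$ shows that a loss of order $1/\alpha$ does occur.

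Cost balancing has been extended to capacities [15], lost sales [13] and lot-sizing with lead times [16], in each case for the expected cost. Work on risk-averse multi-period inventory control has concentrated on the structure of optimal policies, under exponential utility [4, 8] or coherent risk measures [1]. Besbes and Rieger [3] study learning in the risk-averse newsvendor problem. We know of no earlier guarantee for our criteria under general correlated demands, apart from what follows from bounds on the mean.

The closest techniques come from other areas. Charging each decision its increment of a convex potential is standard in online load balancing [2, 7, 12], where the greedy algorithm has the similar-looking $\ell_q$ ratio $1/(2^{1/q}-1)$. Our treatment of indivisible units uses rent-or-buy arguments [11], which Ma and Tzamos [17] applied to decisions with unknown future information. Constants of order $q$, and the doubling condition of Section 6.4, are familiar from inequalities that compare a sum with the sum of its conditional expectations [5]. Using the value function of an extremal problem as a potential is Burkholder's method [6]. Tail risk in competitive analysis is studied in [9, 10], where the risk comes from the algorithm's own randomization.

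Our results rest on three ideas.

*Ledger accounting.* On every demand path, we lay the marginal costs of [14] end to end along a line and weight each one according to its position. The policy balances expected weights in place of expected costs. Any competing policy then pays for a part of this ledger that carries at least half of the expected weight.

*A St. Petersburg game.* An adversary announces stakes $a_1,a_2,\ldots$, and a fair coin is tossed until the first head, at toss $N$. We pay $a_1+\cdots+a_N$, while the competitor pays only $a_N$. The ratio of the expected payments is 2. For convex disutilities we show that, with the right weights, no inventory instance is worse than this game.

*Hiding the timing of information.* Conversely, we embed the game in an inventory instance. The distribution of the demands is fixed first. The adversary chooses only when they are disclosed, which is something that a forecast does not show in advance.

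The exact result is Theorem 5.3. The table lists its main consequences and a companion result for budgets. Each entry is a factor by which the cost is inflated. Demands are bounded, but no entry depends on that bound, the horizon, the lead time or the costs.

| Criterion | Our guarantee | Lower bound: deterministic forecast-based, integer orders | Lower bound: all forecast-based |
|---|---|---|---|
| $L^q$ norm, $q\ge1$ | $R_q=1/(1-2^{-1/q})$ | $R_q$ | $R_q/2$ |
| $\mathrm{CVaR}_\alpha$, target given | $\log_2\frac1\alpha+4$ | $\log_2\frac1\alpha+1$ | $(\frac12-o(1))\log_2\frac1\alpha$ |
| Given budget, overrun probability $\delta\le\frac18$ relaxed to $4\delta$ | $\log_2\frac1\delta+3$ | $\log_2\frac1\delta-3$ | $(\frac12-o(1))\log_2\frac1\delta$ |

Section 2 sets up the model and Section 3 develops the accounting. Section 4 gives the policy, and Section 5 gives the lower bounds. Section 6 derives the table and determines which convex disutilities admit a constant guarantee. Section 7 adds a fixed ordering cost, and Section 8 lists what remains open.

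## 2 The Risk-Averse Periodic-Review Problem

We use the model of [14], with $T$ periods and a lead time $L<T$. Orders matter only in periods $1,\ldots,n$, where $n=T-L$. The demands $D_1,\ldots,D_T$ are non-negative and are bounded by a constant that may depend on the instance. We write $D_{[1,t]}=D_1+\cdots+D_t$.

The information available at the start of period $t$ is a $\sigma$-field $\mathcal F_t$. These increase with $t$, and $\mathcal F_t$ contains $D_1,\ldots,D_{t-1}$ and possibly other signals. Orders affect neither demands nor signals. The *forecast* $I_t$ is the conditional distribution of $(D_1,\ldots,D_T)$ given $\mathcal F_t$.

A policy $P$ is described by its cumulative orders $0=Y_0^P\le Y_1^P\le\cdots\le Y_n^P$, where $Y_t^P$ is $\mathcal F_t$-measurable. Randomized policies are included, since an independent seed can be added to every $\mathcal F_t$ without changing the forecasts. In the *continuous model*, orders are real numbers. In the *integer model*, demands, orders and the initial inventory position $x_1$ are integers.

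### 2.1 The Total Cost

Let $c_t,h'_t,p'_t\ge0$ be the per-unit ordering, holding and backlogging costs, with any discounting absorbed into them. With the convention $c_{n+1}=0$, put
$$h_t=h'_{t+L}+c_t-c_{t+1},\qquad p_t=p'_{t+L}-c_t+c_{t+1}.$$
We assume that the costs are *non-speculative*, meaning that $h_t,p_t\ge0$. Let $S_0=0$ and $S_t=(D_{[1,t+L]}-x_1)^+$. The total cost of $P$ on each realization is
$$\mathcal C(P)=C_0+\sum_{t=1}^n\Big[h_t(Y_t^P-S_t)^++p_t(S_t-Y_t^P)^+\Big],\tag{1}$$
where $C_0\ge0$ is a bounded function of the demands and does not depend on $P$.

This is the cost transformation of [14]. To check it, note that at the end of period $t+L$ the backlog is $(S_t-Y_t^P)^+$ and the stock is $(Y_t^P-S_t)^++(x_1-D_{[1,t+L]})^+$. The ordering cost equals
$$\sum_t(c_t-c_{t+1})(Y_t^P-S_t)+\sum_tc_t(S_t-S_{t-1}).$$
Thus $C_0$ consists of the last sum, the terms $h'_{t+L}(x_1-D_{[1,t+L]})^+$, and the holding and backlogging costs of the first $L$ periods. We must keep $C_0$ because our criteria are nonlinear. From now on, holding and backlogging costs refer to the terms in (1).

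### 2.2 Forecast-Based Policies

A *deterministic forecast-based policy* computes the order in period $t$ from $T$, $L$, the costs, the initial state and $I_1,\ldots,I_t$, by a rule that is the same for all instances. A *randomized* one may also use an independent seed. The rule may depend on the risk criterion. The competing policy $P$ is arbitrary and may be tailored to the instance.

A *disutility* is a non-decreasing function $U:[0,\infty)\to[0,\infty)$ with $U(0)=0$. For two disutilities $W$ and $U$, we seek a forecast-based policy $A$ and a constant $\gamma$ such that
$$E[W(\mathcal C(A))]\le E[U(\mathcal C(P))]+\gamma\quad\text{for every instance and every }P.\tag{2}$$
For example, $W(x)=x^q$, $U(x)=(\rho x)^q$ and $\gamma=0$ express a ratio of $\rho$ for the $L^q$ norm.

## 3 Ledger Accounting

### 3.1 Ledgers and Marks

A *weight function* is a continuous non-decreasing function $V:[0,\infty)\to\mathbb R$. It defines a measure $\mu$ by $\mu((a,b])=V(b)-V(a)$.

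A *ledger* is an interval $[0,G]$ built by appending *entries*, whose lengths may depend on the entire demand path. An entry of length $x$ appended at position $g$ occupies $(g,g+x]$ and has *weight* $V(g+x)-V(g)$. To compare a policy with $P$, we will *mark* entries for which $P$ also pays. We write $|M|$ for the total length of a finite union of intervals $M$.

Let $r>1$. A policy $B$ is *$r$-covered for $V$* if, on every instance, there is a bounded random variable $G\ge\mathcal C(B)$ with the following property. For every policy $P$ there is a random finite union of intervals $M\subseteq[0,G]$ such that
$$|M|\le\mathcal C(P)\ \text{ almost surely},\qquad E[V(G)-V(0)]\le r\,E[\mu(M)].\tag{3}$$

**Lemma 3.1** *If $V$ is convex, then (3) implies*
$$E\big[rV(G-|M|)-(r-1)V(G)\big]\le V(0).$$

**Proof:** The measure $\mu$ has a non-decreasing density. Among subsets of $[0,G]$ of length $|M|$, the interval ending at $G$ therefore has the largest weight. Hence $\mu(M)\le V(G)-V(G-|M|)$. Substitute this in (3). ■

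### 3.2 The St. Petersburg Value

Let $N$ be geometric, with $\Pr(N=i)=\frac1r(1-\frac1r)^{i-1}$ for $i\ge1$. A *stake sequence* is a non-negative sequence $a=(a_1,a_2,\ldots)$ with finitely many non-zero terms. Define
$$V^*(g)=\sup_aE\big[W(g+a_1+\cdots+a_N)-U(a_N)\big],\qquad\Gamma_r(W,U)=V^*(0).$$
These quantities depend only on $W$, $U$ and $r$. For $r=2$ we have
$$\Gamma_2(W,U)=\sup_a\sum_{i\ge1}2^{-i}\big[W(a_1+\cdots+a_i)-U(a_i)\big].$$

**Lemma 3.2** *Let $W$ and $U$ be disutilities, with $W$ convex and $\Gamma_r(W,U)<\infty$. Then $V^*$ is a convex weight function. Every policy that is $r$-covered for $V^*$ satisfies (2) with $\gamma=\Gamma_r(W,U)$.*

**Proof:** Fix the first stake to be $x$ and optimize over the others. Given $N\ge2$, the variable $N-1$ has the distribution of $N$. Hence, for all $g,x\ge0$,
$$rV^*(g)\ge W(g+x)-U(x)+(r-1)V^*(g+x).\tag{4}$$
Taking $g=0$ shows that $V^*$ is finite. As a supremum of convex non-decreasing functions, it is convex and non-decreasing. It is therefore continuous on $[0,\infty)$.

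Let $B$ be $r$-covered for $V^*$, and apply (4) with $x=|M|$ and $g=G-|M|$. This gives
$$W(\mathcal C(B))-U(\mathcal C(P))\le W(G)-U(|M|)\le rV^*(G-|M|)-(r-1)V^*(G).$$
Take expectations and use Lemma 3.1. ■

## 4 Weighted Dual-Balancing Policy

Fix any weight function $V$, convex or not. We construct a deterministic forecast-based policy $B$ that is 2-covered for $V$. We begin with the continuous model.

### 4.1 The Algorithm

For $0\le z\le z'$ and $y\ge0$, let
$$H_t(z,z')=\sum_{j=t}^nh_j\big[(z'-S_j)^+-(z-S_j)^+\big],\qquad\Pi_t(y)=p_t(S_t-y)^+.$$
The first quantity is the marginal holding cost of [14], for the units $(z,z']$ ordered in period $t$.

The policy maintains a level $z_t$ and a ledger length $G_t$, starting from $z_0=0$ and $G_0=C_0$. In period $t$ it appends a *holding entry* of length $H=H_t(z_{t-1},z_t)$, followed by a *backlogging entry* of length $\Pi=\Pi_t(z_t)$. It chooses the smallest $z_t\ge z_{t-1}$ for which the two entries have the same expected weight:
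$$E\big[V(G_{t-1}+H)-V(G_{t-1})\mid\mathcal F_t\big]=E\big[V(G_{t-1}+H+\Pi)-V(G_{t-1}+H)\mid\mathcal F_t\big].\tag{5}$$
It then sets $Y_t^B=z_t$ and $G_t=G_{t-1}+H+\Pi$.

The value of $G_{t-1}$ is usually unknown in period $t$, because earlier orders may still be incurring holding costs. However, given the earlier decisions, it is a known function of the demand vector. Both sides of (5) are thus integrals with respect to $I_t$, and the policy is forecast-based.

Both sides are non-negative, and by bounded convergence they are continuous in $z_t$. The left side vanishes at $z_t=z_{t-1}$. The right side vanishes once $z_t$ reaches an upper bound on $S_n$. So a smallest solution exists, and the levels and ledger lengths are bounded.

Each period calls for solving one equation in one unknown, and we assume that this is done exactly. For $V(x)=x$, the policy is the dual-balancing policy of [14] applied to the transformed costs. For convex $V$, it gives more weight to demand paths on which it has already committed to a large cost.

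### 4.2 Analysis

Write $G=G_n$.

**Lemma 4.1** *We have $G\ge\mathcal C(B)$.*

**Proof:** The holding entries telescope to $\sum_jh_j(z_j-S_j)^+$. Adding $C_0$ and the backlogging entries gives (1). ■

Now fix a policy $P$. Mark the initial entry $C_0$. In period $t$, mark the holding entry if $Y_t^P\ge z_t$, and mark the backlogging entry otherwise. This is the partition of the periods used in [14]. Let $M$ be the union of the marked entries.

**Lemma 4.2** *We have $|M|\le\mathcal C(P)$.*

**Proof:** If the backlogging entry of period $t$ is marked, then $Y_t^P<z_t$, so its length is at most $\Pi_t(Y_t^P)$.

Next fix $j$, and consider the periods $t\le j$ whose holding entries are marked. Their intervals $(z_{t-1},z_t]$ are disjoint. They lie in $(0,Y_j^P]$, because $z_t\le Y_t^P\le Y_j^P$. The increments of the non-decreasing function $z\mapsto h_j(z-S_j)^+$ over these intervals therefore add up to at most $h_j(Y_j^P-S_j)^+$. Summing over $j$ bounds the marked holding entries by the holding cost of $P$.

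Finally, $P$ also pays $C_0$. ■

**Lemma 4.3** *We have $E[V(G)-V(0)]\le2E[\mu(M)]$.*

**Proof:** Which entry of period $t$ is marked is determined by $\mathcal F_t$. By (5), the marked entry carries exactly half of the conditional expected weight of the two entries. The initial entry is marked in full, and the weights of all entries add up to $V(G)-V(0)$. ■

The three lemmas together give the following.

**Theorem 4.4** *In the continuous model, for every weight function $V$, the weighted dual-balancing policy is 2-covered for $V$.*

### 4.3 Integer-Valued Demands

In the integer model, the policy of [14] randomizes between two consecutive order sizes. We stay deterministic by entering the holding cost of a unit in instalments, and ordering the unit when they are complete.

The level $z_t$ remains real, and the cumulative order is $Y_t^B=\lfloor z_t\rfloor$. The entries of period $t$ are now $H=H_t(z_{t-1},z_t)$ and $\Pi=\Pi_t(y_t)$, where $(z_t,y_t)$ lies on the staircase
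$$\{(z,\lfloor z\rfloor):z\ge0\}\ \cup\ \{(k,y):k=1,2,\ldots,\ \ k-1\le y\le k\}.$$
Starting at $(z_{t-1},\lfloor z_{t-1}\rfloor)$, move right and up along the staircase, and stop at the first point where (5) holds. The staircase is a continuous curve, so the argument of Section 4.1 shows that this point exists and is bounded.

Since $y_t\le Y_t^B\le z_t$, the holding entries add up to at least the true holding cost, and each backlogging entry is at least the true backlogging cost. So Lemma 4.1 still holds.

We mark entries as before. If the integer $Y_t^P$ is less than $z_t$, then $Y_t^P\le\lceil z_t\rceil-1\le y_t$, and hence $\Pi_t(y_t)\le\Pi_t(Y_t^P)$. The rest of the proof of Lemma 4.2 is unchanged, as is the proof of Lemma 4.3.

**Theorem 4.5** *In the integer model, for every weight function $V$, this deterministic forecast-based policy is 2-covered for $V$.*

## 5 Forecast-Based Policies: Bad Examples

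In this section $r=2$. We fix stakes $a_1,\ldots,a_m$ and put $a_i=0$ for $i>m$. All the instances have $L=0$, $x_1=0$, no ordering costs, and demands in $\{0,1\}$. To *disclose* a demand is to add it to the available information before it occurs.

### 5.1 Deterministic Policies with Integer Orders

**Lemma 5.1** *Let $A$ be a deterministic forecast-based policy in the integer model, and let $\varepsilon>0$. There are an instance, a policy $P$ and a random variable $N'\in\{0,\ldots,m+1\}$ with the following properties.*

*(i) The distribution of $N'$ is within $\varepsilon$, in total variation, of that of $\min(N,m+1)$.*

*(ii) If $N'=i\ge1$, then $\mathcal C(A)\ge a_1+\cdots+a_i$ and $\mathcal C(P)\le a_i$.*

*(iii) On every realization, $\mathcal C(P)\le\max_ia_i$.*

**Proof:** We first fix the demands and costs. Let $k\ge2$ be an integer and let $\ell=k^2-k$. A *trial with stake $a$* lasts $\ell+2$ periods. Exactly one unit is demanded during it, in its period $X$. Each of the values $X=1,\ldots,\ell$ has probability $1/k^2$. With the remaining probability $1/k$ we have $X=\ell+2$, and the trial is *late*. The backlogging penalty is $a$ in periods $1,\ldots,\ell$, the holding cost is $a$ in period $\ell+1$, and all other costs are zero.

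The horizon consists of $m$ blocks. Block $i$ consists of $k^2$ trials with stake $a_i$, and all trials are independent.

We now define the disclosures and $P$, moving forward in time. Every trial is either *active* or is disclosed before it starts, and the first trial is active. In a disclosed trial, $P$ orders the unit in the period of its demand and pays nothing.

At the start of an active trial, nothing is known about its outcome or about later trials. Until the next disclosure, the forecasts are thus obtained by conditioning on observed demands alone. In particular, they do not depend on what we decide to disclose afterwards.

Suppose that the $j$th trial of the horizon is active. Run $A$ on the forecasts that it would see if nothing were disclosed and the trial were late. Let $s\le\ell+1$ be the first period of the trial in which its cumulative order is at least $j$, and let $s=\infty$ if there is none. Since $A$ is deterministic, $s$ is known at the start of the trial. There are two cases.

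- If $s\le k$, disclose $X$ at the start of period $s+1$. The policy $P$ orders the unit in period $X+1$ if $X\le s$, and in period $X$ otherwise. It pays $a$ if $X\le s$, and nothing otherwise.
- If $s>k$, disclose nothing. The policy $P$ orders the unit in period 1. It pays $a$ if the trial is late, and nothing otherwise.

Say that $P$ is *hit* if it pays $a$. Say that $A$ is *hit* if $X<\min(s,\ell+1)$, or if $s<\infty$ and the trial is late. In the first event, $A$ has a backlog of at least one unit in period $X$. In the second, it holds at least one unit in period $\ell+1$, since a disclosure comes too late to change its order in period $s$. So a hit costs $A$ at least $a$. The conditional probabilities are as follows.

| | only $A$ is hit | both are hit | only $P$ is hit |
|---|---|---|---|
| $s\le k$ | $1/k$ | $(s-1)/k^2$ | $1/k^2$ |
| $k<s\le\ell+1$ | $(s-1)/k^2$ | $1/k$ | $0$ |
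| $s=\infty$ | $1-1/k$ | $0$ | $1/k$ |

Let $\beta$ be the probability that $A$ is hit. In every row $\beta\ge1/k$, the first entry is at least $\beta/2$, and the last entry is at most $\beta/(k-1)$.

After the trial we proceed as follows.

- If only $A$ is hit, we toss an independent public coin to decide whether to *advance*. Its bias makes the overall probability of advancing in this trial exactly $\beta/2$. To advance, we disclose the remaining trials of the block and activate the first trial of the next block, if there is one.
- If $A$ is hit and we do not advance, we *stop*.
- If only $P$ is hit, we *abort*.
- If neither is hit, we activate the next trial of the block, or abort if the block has ended.

On stopping or aborting, we disclose all remaining trials. Let $N'=i$ if we stop in block $i$, let $N'=m+1$ if we advance from block $m$, and let $N'=0$ if we abort.

The policy $A$ is hit in every block in which we advance or stop. The policy $P$ is hit at most once, and only in a trial after which we stop or abort. This proves (ii) and (iii).

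Given that a block is reached, advancing and stopping are equally likely. The probability of aborting in the block is at most $1/(k-1)+(1-1/k)^{k^2}$. This tends to 0 as $k\to\infty$, which proves (i). ■

### 5.2 Randomized Policies and Fractional Orders

**Lemma 5.2** *Let $A$ be any forecast-based policy, in either model. There are $2^m$ instances with $T=2m$, each with a policy $P$, such that on a uniformly chosen instance*
$$\mathcal C(P)=a_{N'},\qquad\mathcal C(A)\ge\sum_{i\le\min(N',m)}a_i\xi_i.$$
*Here $N'$ is distributed as $\min(N,m+1)$. The vector $(\xi_1,\ldots,\xi_m)\in[0,1]^m$ is independent of $N'$ and satisfies $E[\xi_i\mid\xi_1,\ldots,\xi_{i-1}]=1/2$.*

**Proof:** Let $X_1,\ldots,X_m$ be independent fair bits. Period $2i-1$ has demand $X_i$, and its holding cost and backlogging penalty both equal $a_i$. Period $2i$ has demand $1-X_i$ and no costs.

The instances are indexed by $x\in\{0,1\}^m$. Let $N'$ be the first $i$ with $X_i\ne x_i$, or $m+1$ if there is none. If $N'\le m$, instance $x$ discloses all demands at the start of period $2N'$. It provides no other signals. Until the disclosure, $P$ uses $Y^P_{2i-1}=i-1+x_i$ and $Y^P_{2i}=i$. Afterwards it matches the demand exactly. Its cost is $a_{N'}$.

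Run $A$ on the same demands with no disclosure. Let $u_i$ be the point of $[0,1]$ nearest to $Y^A_{2i-1}-(i-1)$, and put $\xi_i=|u_i-X_i|$. The value $u_i$ depends only on the seed and $X_1,\ldots,X_{i-1}$, so $\xi_i$ has conditional mean $1/2$ given these.

On instance $x$, the policy $A$ sees the same forecasts as in this run until the disclosure. It thus pays at least $a_i\xi_i$ for each $i\le\min(N',m)$. Finally, when $x$ is uniform, the indicators of $X_i\ne x_i$ are independent fair bits, and they are independent of the demands and the seed. ■

We can now state the main result.

**Theorem 5.3** *Let $W$ and $U$ be disutilities with $W$ convex, and let $\Gamma=\Gamma_2(W,U)\in[0,\infty]$.*

*(a) If $\Gamma<\infty$, then in both models the weighted dual-balancing policy with weight function $V^*$ satisfies (2) with $\gamma=\Gamma$.*

*(b) In the integer model, no deterministic forecast-based policy satisfies (2) with $\gamma<\Gamma$.*

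*(c) For every forecast-based policy $A$, in either model, and every $\gamma<\Gamma$, there are an instance and a policy $P$ with $E[W(2\,\mathcal C(A))]>E[U(\mathcal C(P))]+\gamma$.*

**Proof:** Part (a) follows from Lemma 3.2 and Theorems 4.4 and 4.5. For the other parts, choose a stake sequence with $E[W(a_1+\cdots+a_N)-U(a_N)]>\gamma$.

For (b), apply Lemma 5.1 and let $\varepsilon\to0$. On the event $N'=0$, whose probability vanishes, $W(\mathcal C(A))-U(\mathcal C(P))$ is at least $-U(\max_ia_i)$.

For (c), apply Lemma 5.2. Jensen's inequality gives
$$E[W(2\,\mathcal C(A))\mid N']\ge W(a_1+\cdots+a_{N'}).$$
So the required inequality holds on average over the $2^m$ instances, and hence on one of them. ■

## 6 Specific Risk Criteria

Throughout this section, $B$ is the weighted dual-balancing policy, and its guarantees hold in both models. We prove the first two upper bounds for general $r$, since Section 7 needs $r=3$.

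### 6.1 Moments

Write $\|X\|_q=(E[X^q])^{1/q}$ and $R_q=1/(1-2^{-1/q})$. Thus $R_1=2$, $R_2=2+\sqrt2$, and $R_q\le1+q/\ln2$.

**Theorem 6.1** *Let $1\le q<\infty$ and $V(x)=x^q$. Then $\|\mathcal C(B)\|_q\le R_q\|\mathcal C(P)\|_q$ for every $P$. No deterministic forecast-based policy in the integer model has a ratio below $R_q$. No forecast-based policy has a ratio below $R_q/2$.*

**Proof:** Put $Z=|M|$. Lemma 3.1 gives $\|G-Z\|_q\le(1-1/r)^{1/q}\|G\|_q$. By the triangle inequality,
$$\|\mathcal C(B)\|_q\le\|G\|_q\le\frac{\|Z\|_q}{1-(1-1/r)^{1/q}}\le\frac{\|\mathcal C(P)\|_q}{1-(1-1/r)^{1/q}}.\tag{6}$$

For the lower bounds, choose $m$ stakes with $a_1+\cdots+a_i=2^{i/q}$ for $1\le i\le m$. Then $a_i=2^{i/q}/R_q$ for $2\le i\le m$, and
$$E[(a_1+\cdots+a_N)^q]=m+1,\qquad E[a_N^q]=1+(m-1)R_q^{-q}.$$
Letting $m\to\infty$ shows that $\Gamma_2(x^q,(\rho x)^q)=\infty$ for every $\rho<R_q$. Now use parts (b) and (c) of Theorem 5.3 with $\gamma=0$. ■

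### 6.2 Conditional Value-at-Risk

For $0<\alpha<1$, $\mathrm{CVaR}_\alpha(X)$ is the mean of the worst $\alpha$-fraction of the outcomes of $X$. By [18],
$$\mathrm{CVaR}_\alpha(X)=\min_\eta\big\{\eta+E[(X-\eta)^+]/\alpha\big\},$$
and the minimum is attained at a $(1-\alpha)$-quantile of $X$.

**Theorem 6.2** *Given $\alpha$ and a target $\lambda>0$, there is a weight function with the following property. On every instance where some $P$ has $\mathrm{CVaR}_\alpha(\mathcal C(P))\le\lambda$,*
$$\mathrm{CVaR}_\alpha(\mathcal C(B))\le\big(\log_2(1/\alpha)+4\big)\lambda.$$
*No deterministic forecast-based policy in the integer model achieves this with 1 in place of 4.*

**Proof:** For an integer $m\ge0$, take $W(x)=(x-m\lambda)^+$ and $U(x)=r(x-\lambda)^+$. Every stake sequence satisfies
$$W(g+a_1+\cdots+a_N)\le(g+\lambda N-m\lambda)^++\sum_{i\le N}(a_i-\lambda)^+.$$
Since $\Pr(N\ge i)=r\Pr(N=i)$, the last sum has expectation $E[U(a_N)]$. Long runs of stakes equal to $\lambda$ approach equality. Hence
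$$V^*(g)=E[(g+\lambda N-m\lambda)^+],\qquad\Gamma_r(W,U)=r\lambda(1-1/r)^m.$$

If $\mathrm{CVaR}_\alpha(\mathcal C(P))\le\lambda$, then a minimizing $\eta$ lies in $[0,\lambda]$, and so $E[(\mathcal C(P)-\lambda)^+]\le\alpha\lambda$. Using Lemma 3.2, and taking $\eta=m\lambda$ for $B$, we get
$$\mathrm{CVaR}_\alpha(\mathcal C(B))\le\lambda\big(m+r+r(1-1/r)^m/\alpha\big).$$
Let $b=\log_{r/(r-1)}(1/\alpha)$, $m=\lceil b\rceil$ and $f=m-b$. The right side becomes $\lambda(b+r+f+r(1-1/r)^f)$. The function $f+r(1-1/r)^f$ is convex and equals $r$ at $f=0$ and at $f=1$. Therefore
$$\mathrm{CVaR}_\alpha(\mathcal C(B))\le\big(\log_{r/(r-1)}(1/\alpha)+2r\big)\lambda.\tag{7}$$

For the lower bound, apply Lemma 5.1 with $m$ stakes equal to $\lambda$, where $m$ is now arbitrary. Then $\mathcal C(P)\le\lambda$ and $\mathcal C(A)\ge\lambda\min(N',m)$. As $\varepsilon\to0$ and then $m\to\infty$, the CVaR of $\min(N',m)$ tends to that of $N$. Now $N$ is distributed as $\lceil\log_2(1/\zeta)\rceil$ with $\zeta$ uniform on $(0,1)$. Hence
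$$\mathrm{CVaR}_\alpha(N)\ge\log_2(1/\alpha)+1/\ln2>\log_2(1/\alpha)+1.$$
■

### 6.3 The Probability of Exceeding a Budget

This criterion is not convex, so we use (3) directly, with a bounded weight function.

**Theorem 6.3** *Given $\lambda>0$ and integers $m\ge0$ and $k\ge2$, there is a weight function such that, for every instance and every $P$,*
$$\Pr\big(\mathcal C(B)\ge(m+k)\lambda\big)\le\frac{2k}{k-1}\Pr\big(\mathcal C(P)>\lambda\big)+\frac{2^{-m}}{k-1}.$$

*Conversely, for every $m\ge1$ and every forecast-based policy $A$, there is an instance on which some policy never pays more than $\lambda$, while*
$$\Pr\big(\mathcal C(A)\ge(m/2-\sqrt m)\lambda\big)>2^{-m}.$$
*If $A$ is deterministic and the model is integer, then $m/2-\sqrt m$ can be replaced by $m$.*

**Proof:** Let $\Lambda=(m+k)\lambda$ and $V(0)=0$. For $j=1,\ldots,m+k$, let $V$ rise linearly by $2^{\min(j-1,m)}$ on $[(j-1)\lambda,j\lambda]$. Let $V$ be constant after $\Lambda$. Then $V$ is convex on $[0,\Lambda]$, and $V(\Lambda)=(k+1)2^m-1$. Moreover,
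$$V(g)\le1+2V((g-\lambda)^+)\qquad\text{for }0\le g\le\Lambda.\tag{8}$$
At multiples of $\lambda$ this holds because the first rise is 1 and each later rise is at most twice the previous one. Between these points both sides are linear.

Put $\Delta=V(G)+1-2\mu(M)$. By (3), $E[\Delta]\le1$. Since $\mu(M)\le V(G)\le V(\Lambda)$, we always have $\Delta\ge-(k+1)2^m$.

Suppose that $\mathcal C(P)\le\lambda$, and let $g=\min(G,\Lambda)$. Then $|M|\le\lambda$, so
$$\mu(M)\le V(g)-V((g-\lambda)^+)\le2^m.$$
The first inequality and (8) give $\Delta\ge0$. If also $G\ge\Lambda$, the second gives $\Delta\ge(k-1)2^m$. Consequently,
$$(k-1)\Pr\big(G\ge\Lambda,\ \mathcal C(P)\le\lambda\big)\le2^{-m}+(k+1)\Pr\big(\mathcal C(P)>\lambda\big).$$
Dividing by $k-1$ and adding $\Pr(\mathcal C(P)>\lambda)$ proves the first claim.

For the converse, take $m$ stakes equal to $\lambda$, and note that $\Pr(N\ge m)=2^{1-m}$. Lemma 5.1 gives the deterministic statement. In Lemma 5.2, the sum $\xi_1+\cdots+\xi_m$ has mean $m/2$ and variance at most $m/4$. By Chebyshev's inequality, it is at least $m/2-\sqrt m$ with probability at least $3/4$. The sum is independent of $N'$, so on some instance the required probability is at least $\frac34\cdot2^{1-m}>2^{-m}$. ■

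Taking $k=3$ and $m=\lceil\log_2(1/\delta)\rceil-1$ gives the following. If some policy exceeds $\lambda$ with probability at most $\delta$, then $B$ exceeds $(\log_2(1/\delta)+3)\lambda$ with probability at most $4\delta$.

The converse with $m=\lfloor\log_2(1/\delta)\rfloor-2$ gives the lower bounds in the last row of the table in Section 1. With $m=\lfloor\log_2(1/\alpha)\rfloor$, it shows that every forecast-based policy loses a factor of $(\frac12-o(1))\log_2(1/\alpha)$ for $\mathrm{CVaR}_\alpha$ as $\alpha\to0$.

### 6.4 Expected Disutility

**Theorem 6.4** *Let $U$ be a convex disutility. In either model, the following are equivalent.*

*(i) There are a forecast-based policy $A$ and a constant $\kappa$ such that $E[U(\mathcal C(A))]\le\kappa E[U(\mathcal C(P))]$ for every instance and every $P$.*

*(ii) There is a constant $d\ge1$ such that $U(2x)\le d\,U(x)$ for all $x\ge0$.*

**Proof:** Assume (i), and apply Lemma 5.2 with four stakes equal to $x$. Then $\mathcal C(P)\le x$ on all the instances. Since $\Pr(N'\ge4)=1/8$, Jensen's inequality gives $E[U(\mathcal C(A))]\ge U(2x)/8$ on one of them. Hence $U(2x)\le8\kappa U(x)$.

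Assume (ii). For $0\le z\le g$ with $g>0$, convexity gives
$$U(g)-U(g-z)\le\frac zg\big(U(2g)-U(g)\big)\le\frac{dz}g\,U(g).$$
If $z\le g/(4d)$, this is at most $U(g)/4$. Otherwise, the left side is at most $U(g)\le U(4dz)$. With $V=U$, Lemma 3.1 therefore gives
$$E[U(G)]\le2E\big[U(G)-U(G-|M|)\big]\le\tfrac12E[U(G)]+2E\big[U(4d|M|)\big].$$
So $B$ satisfies (i) with $\kappa=4d^{\lceil\log_2(4d)\rceil}$. ■

Exponential disutility, which is especially convenient for dynamic programming [4, 8], violates (ii). Passing to certainty equivalents does not restore a guarantee.

**Corollary 6.5** *Let $\theta>0$, let $T$ be even, and let $A$ be any forecast-based policy. On some instance with $T$ periods, $\theta^{-1}\ln E[e^{\theta\mathcal C(A)}]\ge T/(2\theta)$, while some policy never pays more than $4/\theta$.*

**Proof:** Apply Lemma 5.2 with $m=T/2$ stakes equal to $4/\theta$. By Jensen's inequality on the event $N'=m+1$, some instance has $E[e^{\theta\mathcal C(A)}]\ge2^{-m}e^{2m}\ge e^m$. ■

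## 7 The Risk-Averse Lot-Sizing Problem

We now add to (1) a fixed cost $K>0$ for each period in which an order is placed. As in [14], we assume that $L=0$ and that $D_t$ is known at the start of period $t$. Thus $S_t$ is $\mathcal F_t$-measurable. Let $\bar S$ be the essential supremum of $S_n$ under $I_1$. The definitions and lemmas of Section 3 apply without change.

### 7.1 The Weighted Triple-Balancing Policy

Fix a weight function $V$. The policy $TB$ keeps a level $z$, initially 0. Its cumulative order is $z$ in the continuous model and $\lfloor z\rfloor$ in the integer model. Its ledger starts with the entry $C_0$. The first rule is that of [14].

**Rule 1:** Order in period $t$ exactly when, without an order, the backlogging cost since the last order (or since the start), including period $t$, would exceed $K$. In such a period $S_t>z$ in both models.

**Rule 2:** For $z'\in[S_t,\bar S]$, consider appending three entries, of lengths $H_t(z,z')$, $K$ and $K$, in this order. Let $w_0(z')$, $w_1(z')$ and $w_2(z')$ be their expected weights given $\mathcal F_t$. Choose the smallest $z'$ with $w_0=\max(w_1,w_2)$, or $z'=\bar S$ if there is none. Append the three entries and raise the level to $z'$.

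The functions $w_i$ are continuous, and $w_0(S_t)=0$. So at the chosen level $w_0\le\max(w_1,w_2)$, with equality whenever $z'<\bar S$.

At the end of the horizon we append one more entry. Its length $\beta$ is the backlogging cost incurred after the last order, or over the whole horizon if there was no order. By Rule 1, $\beta\le K$.

### 7.2 Analysis

**Lemma 7.1** *The policy $TB$ is 3-covered for $V$.*

**Proof:** The holding entries cover the holding cost, as in Section 4. Each order clears the backlog. Its two entries of length $K$ cover its fixed cost and the backlogging cost since the previous order. Hence the final ledger length $G$ is at least $\mathcal C(TB)$.

Fix $P$. Replacing $Y_t^P$ by $\min(Y_t^P,\bar S)$ raises no cost, so we may assume that $Y_t^P\le\bar S$. Let $t_1<\cdots<t_J$ be the periods in which $TB$ orders, and let $t_0=0$. Call $i\in\{0,\ldots,J\}$ *low* if $Y^P_{t_i}\le Y^{TB}_{t_i}$. The index 0 is low.

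Mark the entries $C_0$ and $\beta$. For a low $i\ge1$, mark whichever entry of length $K$ has the larger conditional expected weight, breaking ties in favor of the first. For any other $i\ge1$, mark the holding entry. In that case the new level satisfies $z'<Y^P_{t_i}\le\bar S$ in both models, so $w_0=\max(w_1,w_2)$.

Whether there is an order in period $t$, and which of its entries is marked, are determined by $\mathcal F_t$. The marked entry always has the largest conditional expected weight of the three. Thus $E[V(G)-V(0)]\le3E[\mu(M)]$.

It remains to bound $|M|$. As in Lemma 4.2, the marked holding entries add up to at most the holding cost of $P$. Let $k$ be the number of low indices in $\{1,\ldots,J\}$. We must show that the fixed and backlogging costs of $P$ are at least $kK+\beta$.

Let $i<J$ be low. During $(t_i,t_{i+1}]$, the policy $P$ either orders or stays at a level of at most $Y^{TB}_{t_i}$. In the second case, Rule 1 shows that its backlogging cost there exceeds $K$. Either way it pays at least $K$. Similarly, if $J$ is low, then $P$ pays at least $\min(K,\beta)=\beta$ during $(t_J,n]$.

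If $J$ is low, there are $k$ low indices in $\{0,\ldots,J-1\}$, and $P$ pays at least $kK+\beta$. Otherwise there are $k+1$ of them, and $P$ pays at least $(k+1)K\ge kK+\beta$. ■

Lemma 3.2, (6) and (7) now apply with $r=3$.

**Theorem 7.2** *Consider the lot-sizing problem with $L=0$ and known current demand, in either model. The policy $TB$ has the following guarantees against every $P$.*

*(a) For disutilities $W$ and $U$ with $W$ convex and $\Gamma_3(W,U)<\infty$, the weight function $V^*$ gives (2) with $\gamma=\Gamma_3(W,U)$.*

*(b) For $1\le q<\infty$, the weight function $x^q$ gives*
$$\|\mathcal C(TB)\|_q\le\frac{\|\mathcal C(P)\|_q}{1-(2/3)^{1/q}}.$$

*(c) Given $\alpha$ and $\lambda$, a suitable weight function gives $\mathrm{CVaR}_\alpha(\mathcal C(TB))\le(\log_{3/2}(1/\alpha)+6)\lambda$ whenever $\mathrm{CVaR}_\alpha(\mathcal C(P))\le\lambda$.*

For $q=1$, part (b) is the factor 3 of [14].

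## 8 Conclusions

The factor 2 of dual-balancing is the risk-neutral value of a St. Petersburg game. For every convex disutility, the same game gives the exact limit of deterministic forecast-based policies with integer orders. It describes all forecast-based policies up to a factor of 2 in cost. Not knowing how forecasts will be revised thus costs a constant factor for the mean and a factor of order $q$ for the $L^q$ norm. It costs a factor of order $\log(1/\alpha)$ for CVaR with a given target, and a factor that grows with the horizon under exponential disutility.

We have not determined the exact constants for randomized or fractional policies, and we have no matching lower bound for the lot-sizing model. Our CVaR policy is given a target, and it would be useful to remove this input. Finally, the lemmas of Section 3 use nothing about inventory beyond (3). It is natural to ask whether the balancing policies for capacitated and lost-sales models [13, 15] have weighted versions that satisfy it.
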